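# Optimally Tight Metrics for Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how tightly an efficiently computable metric on the $n$ states of a Markov decision process (MDP) can track optimal values. The quantity to be tracked is the largest difference $D$ between the optimal values of two states over all decision problems that contain the MDP as a component. For action set $A$ and discount factor $\gamma$, let $\alpha^*=1+\log|A|/\log(1/\gamma)$. For every $\alpha>\alpha^*$ we construct a bisimulation metric $d$ with $d^{\alpha}/\mathrm{poly}(n)\le D\le d$. It is computable in polynomial time when branching is bounded, and in quasi-polynomial time in general. Achieving any $\alpha<\alpha^*$ is NP-hard, even with bounded branching. For fixed $|A|$ and $\gamma\ge1/2$, the classical Kantorovich-based metric needs an exponent of order exactly $\log\log n$. The new metrics can also give non-elementarily smaller aggregate MDPs.

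## 1 Introduction

A metric on the states of a Markov decision process (MDP) tells a planner which states it may treat alike. The standard choice is the bisimulation metric $d_{fix}$ of Ferns, Panangaden and Precup (2004), who proved that states at small distance have similar optimal values. This bound underlies the use of the metric in state aggregation and representation learning. It does not tell us whether states at a *large* distance have to be kept apart.

In verification, where the metric originated, the corresponding question is settled: a large distance is always witnessed by a formula of a real-valued logic (Desharnais et al., 1999; van Breugel & Worrell, 2001). That logic can alternate maxima and minima, whereas a planner only maximizes. For planning, the metric is often considered pessimistic, and coarser notions have been obtained by fixing a policy (Castro, 2020) or a set of value functions (Grimm et al., 2020). We ask how much of the pessimism can be removed without fixing the task.

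To make this precise, we let the MDP be one component of a larger decision problem, which we call a *context*. Let $D(s,t)$ be the largest difference in normalized optimal value between $s$ and $t$ over all contexts. A metric is safe for every task when it is at least $D$, and $d_{fix}$ is safe in this sense. We say that a metric $d$ has *exponent* $\alpha$ on MDPs with $n$ states if

$$\frac{d^{\alpha}}{\mathrm{poly}(n)}\le D\le d .$$

Our main result is that efficient computation has a sharp threshold at

$$\alpha^*=1+\frac{\log|A|}{\log(1/\gamma)} .$$

We define bisimulation metrics $d^{(k)}\le d_{fix}$ that look $k$ Bellman backups ahead, with $d^{(1)}=d_{fix}$. For $k=O(\log n)$ they achieve any exponent above $\alpha^*$. This takes polynomial time if each action has a bounded number of outcomes, and quasi-polynomial time otherwise. Achieving an exponent below $\alpha^*$ is NP-hard.

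We also locate $d_{fix}$ on this scale. For fixed $\gamma\ge1/2$, its exponent is $\alpha^*+O(\log\log n)$, and the second term is necessary even with one action. The difference matters for aggregation. With $H=1/(1-\gamma)$, there are MDPs that $d^{(3)}$ compresses to $\mathrm{poly}(H)$ states with exponentially small error in every context. Any model within a small constant $d_{fix}$-distance of the same MDPs has a number of states that is a tower of exponentials of height $H$.

Comparing systems by their values in all decision problems is an idea of Blackwell (1953) and Le Cam (1964). Its qualitative counterparts in concurrency theory are the contextual and testing preorders of Lynch, Segala and Vaandrager (2007) and Deng et al. (2008). The closest metric results concern uncontrolled processes, where bisimulation metrics are bicausal transport distances (Calo et al., 2024) and the analogue of $D$ is the symmetrized causal distance. Backhoff-Veraguas et al. (2020) and Pammer (2022) proved that these two distances induce the same topology. Pammer's argument uses martingales and compactness and gives no rate. Multi-step Kantorovich metrics were used by Bacci et al. (2015) to approach the trace distance of Markov chains. That distance ignores when information arrives, so it does not bound $D$.

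Sections 2 and 3 fix notation and describe the value functions that contexts generate. Section 4 constructs the metrics. Section 5 proves the two-sided bounds and the threshold, and section 6 gives the examples that separate the new metrics from $d_{fix}$. Section 7 discusses what remains open.

## 2 Background

An MDP has a set $S$ of $n\ge3$ states, a finite set $A$ of actions, next-state distributions $P^a_s$, and rewards $r^a_s\in[0,1]$. The discount factor is $\gamma\in(0,1)$, the horizon is $H=1/(1-\gamma)$, and $V^*$ is the optimal value function. The *branching* $b$ is the largest support size of any $P^a_s$. For a signed measure $\mu$ and a function $f$ on $S$, we write $\mu f=\sum_s\mu(s)f(s)$ and $(P^af)(s)=P^a_sf$. Logarithms are natural.

Let $\mathcal M$ be the set of semimetrics on $S$ bounded by 1. For $d\in\mathcal M$, let $\mathrm{Lip}(d)$ consist of the functions $\varphi$ with $|\varphi(s)-\varphi(t)|\le d(s,t)$ for all $s,t$. Define $F:\mathcal M\to\mathcal M$ by

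$$F(d)(s,t)=\max_{a\in A}\Big((1-\gamma)|r^a_s-r^a_t|+\gamma\max_{\varphi\in \mathrm{Lip}(d)}(P^a_s-P^a_t)\varphi\Big).$$

The inner maximum is the Kantorovich distance. A *bisimulation metric* is a member of $\mathcal M$ that vanishes exactly on pairs of bisimilar states (Givan et al., 2003).

**Theorem 2.1 (Ferns et al., 2004).** *The least fixed point $d_{fix}$ of $F$ is a bisimulation metric. The iterates $d_j=F^j(0)$ satisfy $0\le d_{fix}-d_j\le\gamma^j$, and $(1-\gamma)|V^*(s)-V^*(t)|\le d_{fix}(s,t)$.*

The last inequality has no converse, as the following example shows.

**Example 2.2.** The states $\mathsf{one}$ and $\mathsf{zero}$ are absorbing, with rewards 1 and 0. All other rewards are 0, and actions have no effect. State $i_1$ moves to $\mathsf{one}$, state $i_0$ moves to $\mathsf{zero}$, and state $o$ moves to either with probability $1/2$. State $\mathsf{early}$ moves to $i_0$ or $i_1$ with probability $1/2$, and $\mathsf{late}$ moves to $o$. Then $\mathsf{early}$ and $\mathsf{late}$ have the same optimal value, but $d_{fix}(\mathsf{early},\mathsf{late})=\gamma^2/2$.

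Still, the metric is right to separate these states. An agent who may bet on the final reward does better from $\mathsf{early}$, where it learns the outcome in time.

## 3 Contexts

We now define the decision problems that can be built around a given MDP.

**Definition 3.1.** A *context* has a finite set of states $Z$ and a finite set of actions. For each state $z$ and action $u$ it specifies a distribution $\kappa^u_z$ on $A\times Z$, weights $w^u_z(a)\in[-1,1]$, and a payment $c^u_z\in\mathbb R$.

The *composite MDP* has state set $S\times Z$. When $u$ is chosen in $(s,z)$, a pair $(a,z')$ is drawn from $\kappa^u_z$ and $s'$ is drawn from $P^a_s$. The agent receives $c^u_z+w^u_z(a)r^a_s$ and moves to $(s',z')$.

Thus the composite is a fully observed, factored MDP. Solving the original MDP, evaluating a finite-state open-loop controller, stopping optimally and betting on future rewards are all special cases.

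**Definition 3.2.** Let $\mathcal V$ be the set of functions $s\mapsto(1-\gamma)V^*(s,z)$, over all contexts and all their states $z$. The *value distance* is

$$D(s,t)=\sup_{f\in\mathcal V}|f(s)-f(t)|.$$

We will study $\mathcal V$ through a Bellman operator on sets of functions. A *class* is a convex set $\mathcal C\subseteq\mathbb R^S$ that contains 0 and is closed under adding constants. We interpret $0\cdot\mathcal C$ as the class $\mathbb R$ of constants. Then $\lambda\mathcal C+\lambda'\mathcal C=(\lambda+\lambda')\mathcal C$ for $\lambda,\lambda'\ge0$, and $\lambda\mathcal C$ grows with $\lambda$. Put

$$d_{\mathcal C}(s,t)=\sup_{f\in\mathcal C}|f(s)-f(t)|.$$

Let $\mathsf Q\mathcal C$ be the set of functions

$$\sum_{a\in A}\big((1-\gamma)w_ar^a+\gamma P^af_a\big),\qquad |w_a|\le\lambda_a,\quad f_a\in\lambda_a\mathcal C,\tag{1}$$

where $\lambda$ ranges over probability vectors on $A$. Let $\mathsf B\mathcal C$ be the set of pointwise maxima of finitely many members of $\mathsf Q\mathcal C$. Both are classes, since a mixture of maxima is a maximum of mixtures. Taking maxima does not increase differences between states, so

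$$d_{\mathsf B\,\mathrm{Lip}(d)}=d_{\mathsf Q\,\mathrm{Lip}(d)}=F(d).\tag{2}$$

**Lemma 3.3.** *$\mathcal V$ is a class and $\mathsf B\mathcal V=\mathcal V$. Every member of $\mathcal V$ is the limit of a sequence $f_j\in\mathsf B^j\mathbb R$.*

*Proof.* Zero weights and payments give $0\in\mathcal V$, and shifting all payments shifts the values. So the convex hull $\mathcal V'$ of $\mathcal V$ is a class. The Bellman equation of the composite MDP gives $\mathcal V\subseteq\mathsf B\mathcal V'$.

Conversely, take finitely many functions of the form (1) over $\mathcal V'$. Form the disjoint union of the contexts that they involve, duplicating actions as needed, and add a state with one action for each function. That action selects $a$ with probability $\lambda_a$, uses weight $w_a/\lambda_a$, and moves to the mixture of context states that represents $f_a/\lambda_a$. Terms with $\lambda_a=0$ are constants and go into the payment. The normalized value of the new state is the maximum of the given functions.

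Hence $\mathcal V=\mathsf B\mathcal V'$. This set is convex, so $\mathcal V=\mathcal V'$. The last claim follows by running value iteration from zero in the composite MDP. □

By (2), $\mathsf B^j\mathbb R\subseteq\mathrm{Lip}(d_j)$, and therefore $D\le d_{fix}\le1$.

Unbounded payments are only a convenience. Fix $s_0$, put $\psi(z)=V^*(s_0,z)$, and add $\gamma\mathbb E\psi(z')-\psi(z)$ to each payment. The values become $V^*-\psi\in[-H,H]$, and the Bellman equation forces all payments to be at most $2H$. Payments below $-2H$ can be raised to $-2H$ without changing any value. So requiring composite rewards in $[0,1]$ reduces $D$ by a factor of at most $4H+2$.

**Definition 3.4.** Fix $\gamma$ and $|A|$. A *distance* assigns to each MDP a nonnegative function $\rho$ on pairs of states. It has *exponent* $\alpha>0$ if, for some polynomial $p$, it always satisfies $D\le\rho$ and $\rho^\alpha\le p(n)D$. To *compute* it is to evaluate it within a given additive error $\delta$. Running time is measured in terms of the size of the rational input plus $\log(1/\delta)$.

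## 4 Lookahead Metrics

By (2), the iteration for $d_{fix}$ alternates two operations. It applies $\mathsf B$, and then it enlarges the result to a full class of Lipschitz functions. The enlargement keeps the description small, but it introduces functions that no context generates. We will enlarge only once every $k$ steps.

### 4.1 Fixed Points

For $k\ge1$, define $G_k(d)=d_{\mathsf B^k\mathrm{Lip}(d)}$. By (2), $G_1=F$ and $G_k(d)\le F^k(d)$. So $G_k$ is a monotone map from $\mathcal M$ to itself.

**Theorem 4.1.** *$G_k$ is a $\gamma^k$-contraction in the uniform norm. Its fixed point $d^{(k)}$ satisfies*

$$0\le d^{(k)}-G_k^j(0)\le\gamma^{kj}\qquad\text{and}\qquad D\le d^{(k)}\le d^{(1)}=d_{fix}.$$

*Proof.* Suppose $d'\le d+\delta$ and $\varphi\in\mathrm{Lip}(d')$. The function $\tilde\varphi(x)=\min_y(\varphi(y)+d(x,y))$ lies in $\mathrm{Lip}(d)$, and $0\le\varphi-\tilde\varphi\le\delta$. Each application of $\mathsf B$ multiplies such a one-sided error by $\gamma$. Hence $G_k(d')\le G_k(d)+\gamma^k\delta$. This proves contraction, and with monotonicity it gives the error bound.

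Induction on $j$ gives $G_k^j(0)\le F^{kj}(0)$ and $\mathsf B^{kj}\mathbb R\subseteq\mathrm{Lip}(G_k^j(0))$. Let $j\to\infty$ and use lemma 3.3. □

Since $d^{(k)}\le d_{fix}$, slightly perturbed bisimilar states stay close under $d^{(k)}$ as well.

### 4.2 Computation

**Lemma 4.2.** *The maximum of $f(s)-f(t)$ over $f\in\mathsf B^k\mathrm{Lip}(d)$ is attained. It is the value of a linear program with $k(b|A|)^k\,\mathrm{poly}(n)$ variables and constraints.*

*Proof.* Let $\tau$ range over the state-action paths that start at $s$, end in a state, and use $|\tau|<k$ transitions, each of positive probability. Write $\tau ax$ for the extension of $\tau$ by action $a$ and a possible successor $x$. The variables are $\lambda_{\tau a}\ge0$, $w_{\tau a}\in\mathbb R$ and $f_{\tau a}\in\mathbb R^S$. Abbreviate

$$g_\tau=\sum_a\big((1-\gamma)w_{\tau a}r^a+\gamma P^af_{\tau a}\big).$$

The program maximizes $g_{(s)}(s)-g_{(s)}(t)$ subject to

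$$\begin{aligned}
&\textstyle\sum_a\lambda_{(s)a}=1,\qquad |w_{\tau a}|\le\lambda_{\tau a},\\
&\textstyle\sum_{a'}\lambda_{\tau axa'}=\lambda_{\tau a},\quad f_{\tau a}\ge g_{\tau ax},\quad f_{\tau a}(x)=g_{\tau ax}(x)&&\text{if }|\tau|<k-1,\\
&f_{\tau a}(x)-f_{\tau a}(y)\le\lambda_{\tau a}d(x,y)\quad\text{for all }x,y\in S&&\text{if }|\tau|=k-1.
\end{aligned}$$

Given $f\in\mathsf B^k\mathrm{Lip}(d)$, let $g_{(s)}$ be a term that attains its maximum at $s$. Recursively, let $g_{\tau ax}$ be a term that attains the maximum defining $f_{\tau a}$ at $x$. This gives a feasible point with objective at least $f(s)-f(t)$.

Conversely, take a feasible point. Working back from the longest paths, replace each $f_{\tau a}$ with $|\tau|<k-1$ by the maximum over $x$ of the updated functions $g_{\tau ax}$. By induction, the updated $g_\tau$ is at most the old one and agrees with it at the last state of $\tau$. It also belongs to $(\sum_a\lambda_{\tau a})\,\mathsf Q\mathsf B^{k-|\tau|-1}\mathrm{Lip}(d)$. At the root we obtain a member of $\mathsf B^k\mathrm{Lip}(d)$ whose objective is no smaller.

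The program is therefore feasible and bounded, so its optimum is attained. □

To compute $d^{(k)}$, iterate $G_k$ and round each result up to a multiple of $1/N$, for an integer $N$. Rounding up preserves membership in $\mathcal M$, and after $j$ rounds the error is at most $\gamma^{kj}+H/N$. The running time for accuracy $\delta$ is thus polynomial in $k(b|A|)^k$, the input size, $H$ and $\log(1/\delta)$.

## 5 Value Function Bounds

We first check that the new metrics can replace $d_{fix}$ in aggregation. Given a partition of $S$, the *aggregate MDP* averages rewards and transition probabilities uniformly over each block $[s]$. The argument is the usual one for approximate action-value abstractions (Abel et al., 2016), applied in every context.

**Theorem 5.1.** *Suppose every block has diameter at most $\varepsilon$ under $D$, or under some $d^{(k)}$. Then, in every context,*

$$(1-\gamma)\,|V^*([s],z)-V^*(s,z)|\le H\varepsilon.$$

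*Proof.* Fix the context and let $\zeta$ be the maximum of the left side. Each normalized optimal action value of the original composite, viewed as a function of $s$, lies in $\mathsf Q\mathcal V\subseteq\mathcal V$. It therefore varies by at most $\varepsilon$ on a block. Its block average differs from the corresponding aggregate action value by at most $\gamma\zeta$. Maximizing over actions gives $\zeta\le\varepsilon+\gamma\zeta$. □

### 5.1 Converse Bounds

An arbitrary Lipschitz function need not be a value function. We will show that it is a scaled *difference* of value functions, in which the subtracted term does not depend on the function.

**Definition 5.2.** A class $\mathcal C$ has *cost $K$ at accuracy $\delta$* if there is a single $v\in K\mathcal V$ such that, for every $\varphi\in\mathcal C$, some $g\in K\mathcal V$ satisfies $\|g-v-\varphi\|_\infty\le\delta$.

In that case

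$$d_{\mathcal C}\le2KD+2\delta.\tag{3}$$

The next three lemmas bound the growth of the cost under backup and under enlargement.

**Lemma 5.3.** *If $\mathcal C$ has cost $K\ge1$ at accuracy $\delta$, then $\mathsf Q\mathcal C$ and $\mathsf B\mathcal C$ have cost $|A|K$ at accuracy $\gamma\delta$.*

*Proof.* Put $v'=\gamma\sum_aP^av\in|A|K\mathcal V$. Let $\varphi$ be given by (1). By mixing with $v$, we find $g_a\in K\mathcal V$ with $\|g_a-v-f_a\|_\infty\le\lambda_a\delta$. Set

$$g=\sum_a\big((1-\gamma)w_ar^a+\gamma P^ag_a\big).$$

Each summand is in $K\mathcal V$ by lemma 3.3, because $|w_a|\le K$. Hence $g\in|A|K\mathcal V$, and $\|g-v'-\varphi\|_\infty\le\gamma\delta$. The function $v'$ is the same for every $\varphi$, so the estimate passes to pointwise maxima. □

For enlargement we use a scoring rule (Savage, 1971): the agent reports a state $y$ and is paid according to a value function $f_y$.

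**Lemma 5.4.** *Suppose that functions $f_y\in K\mathcal V$, $y\in S$, satisfy*

$$f_x(x)-f_y(x)\ge d(x,y)-\delta\qquad\text{for all }x,y.$$

*Then $\mathrm{Lip}(d)$ has cost $K$ at accuracy $\delta$.*

*Proof.* For $\varphi\in\mathrm{Lip}(d)$, let $g_\varphi=\max_y(f_y+\varphi(y))\in K\mathcal V$. The choice $y=x$ and the hypothesis give

$$f_x(x)+\varphi(x)\le g_\varphi(x)\le f_x(x)+\varphi(x)+\delta.$$

Take $v=g_0$. □

**Lemma 5.5.** *Suppose $\mathcal C$ has cost $K$ at accuracy 0, and the suprema defining $d_{\mathcal C}$ are attained. Then $\mathrm{Lip}(d_{\mathcal C})$ has cost $n^2K$ at accuracy 0.*

*Proof.* We have $v+\mathcal C\subseteq K\mathcal V$. For each unordered pair $e=\{x,y\}$, choose $\varphi_e\in\mathcal C$ attaining $d_{\mathcal C}(x,y)$, shifted so that $\varphi_e(x)=-\varphi_e(y)$. Define

$$f_y=2\sum_e\big(v+\mathbb I[\varphi_e(y)>0]\,\varphi_e\big)\in n^2K\mathcal V.$$

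Then

$$f_x(x)-f_y(x)=2\sum_e\big(\max(\varphi_e(x),0)-\mathbb I[\varphi_e(y)>0]\,\varphi_e(x)\big).$$

Every summand is nonnegative, and the one for $e=\{x,y\}$ equals $d_{\mathcal C}(x,y)/2$. Apply lemma 5.4. □

**Theorem 5.6.** *For every MDP and every $k\ge1$,*

$$\frac{(d^{(k)}/2)^{\alpha_k}}{2n^2|A|^k}\le D\le d^{(k)},\qquad\text{where }\ \alpha_k=\alpha^*+\frac{2\log n}{k\log(1/\gamma)}.$$

*In particular, $D$ and all the $d^{(k)}$ are bisimulation metrics.*

*Proof.* Put $K=n^2|A|^k$. The constants have cost 1 at accuracy 0. By lemmas 4.2, 5.3 and 5.5 and induction, $\mathrm{Lip}(G_k^j(0))$ has cost $K^j$ at accuracy 0. So (3) gives $G_k^j(0)\le2K^jD$.

Let $\varepsilon=d^{(k)}(s,t)>0$ and $j=\lceil\log(2/\varepsilon)/(k\log(1/\gamma))\rceil$. By theorem 4.1,

$$\varepsilon/2\le G_k^j(0)(s,t)\le2K^jD(s,t)\le2K(2/\varepsilon)^{\alpha_k-1}D(s,t).$$

This is the lower bound, and the upper bound is in theorem 4.1. The case $k=1$ shows that $D$ and $d_{fix}$ vanish on the same pairs, and $d^{(k)}$ lies between them. □

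### 5.2 The Kantorovich-Based Metric

For $k=1$, the class that is enlarged can be taken to be $\mathsf Q\,\mathrm{Lip}(d)$, which is closed under negation. This allows us to replace $n^2$ by a polylogarithmic factor. The improvement matters for factored MDPs, where $n$ is exponential in the number of variables. Put

$$m=\lceil900\log^2n\rceil,\qquad L=8(16m)^4=O(\log^8n).$$

**Lemma 5.7.** *Let $\mathcal C=-\mathcal C$ be a class with $d_{\mathcal C}\le1$ that has cost $K\delta^{-3}$ at every accuracy $\delta>0$. Then $\mathrm{Lip}(d_{\mathcal C})$ has cost $LK\delta^{-3}$ at every accuracy $\delta>0$.*

*Proof.* See appendix. □

**Theorem 5.8.** *If $\gamma\ge1/2$, then*

$$\frac{(d_{fix}/2)^\beta}{256|A|L}\le D\le d_{fix},\qquad\text{where }\ \beta=\alpha^*+\frac{\log L}{\log(1/\gamma)}.$$

*Proof.* Put $K=\gamma^3|A|L\ge1$. We claim that $\mathrm{Lip}(d_j)$ has cost $K^j\delta^{-3}$ at every accuracy $\delta>0$. This is clear for $j=0$.

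Assume it for $j$ and let $\mathcal C=\mathsf Q\,\mathrm{Lip}(d_j)$. If $\delta<1/2$, apply lemma 5.3 at accuracy $\delta/\gamma<1$. It gives $\mathcal C$ cost $\gamma^3|A|K^j\delta^{-3}$ at accuracy $\delta$. If $\delta\ge1/2$, any positive cost suffices, because each member of $\mathcal C$ is within $1/2$ of a constant. Lemma 5.7 and (2) complete the induction.

Let $\varepsilon=d_{fix}(s,t)>0$ and $j=\lceil\log(2/\varepsilon)/\log(1/\gamma)\rceil$, so that $d_j(s,t)\ge\varepsilon/2$. Using (3) with $\delta=\varepsilon/8$ gives

$$(\varepsilon/2)^4\le256K^jD(s,t)\le256K(2/\varepsilon)^{\log K/\log(1/\gamma)}D(s,t).$$

Finally, $4+\log K/\log(1/\gamma)=\beta$. □

So $\beta/\alpha^*\to1$ when $\log|A|/\log\log n\to\infty$. With that many actions, the classical metric already attains $\alpha^*$ to leading order.

### 5.3 Optimality of the Exponent

We next show that no efficient method can avoid the factor $|A|$ in lemma 5.3. The reason is that an agent cannot be made to steer towards a state that is worse for every task, and it is hard to decide whether a state is worse for every task.

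**Lemma 5.9.** *Suppose all rewards vanish at $y$ and on the support of a distribution $\mu$. If $\mu P^af\ge P^a_yf-\zeta$ for all $a\in A$ and $f\in\mathcal V$, then $\mu f\ge f(y)-\gamma\zeta$ for all $f\in\mathcal V$.*

*Proof.* By lemma 3.3 there is $g\in\mathsf Q\mathcal V$ with $g\le f$ and $g(y)=f(y)$. Writing $g$ as in (1),

$$\mu f\ge\mu g=\gamma\sum_a\mu P^af_a\ge\gamma\sum_a(P^a_yf_a-\lambda_a\zeta)=f(y)-\gamma\zeta.\qquad\square$$

Given states $x^-,x^+$ and an integer $T\ge1$, add the following states, all with zero rewards.

- The states $t=y_0,y_1,\dots,y_T$ form a path under every action, ending in $y_{T+1}=x^+$.
- The state $s$ moves, under every action, to a uniformly random state $s_{1,a}$, $a\in A$.
- For $1\le j\le T$, every action other than $a$ takes $s_{j,a}$ to $y_{j+1}$. Action $a$ takes it to a uniformly random $s_{j+1,a'}$ if $j<T$, and to $x^-$ if $j=T$.

**Lemma 5.10.** *In this construction:*

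1. *$D(s,t)\ge\gamma^{T+1}(f(x^-)-f(x^+))$ for every $f\in\mathcal V$.*
2. *If $f(x^+)\ge f(x^-)$ for every $f\in\mathcal V$, then $D(s,t)\le(\gamma/|A|)^T=\gamma^{\alpha^*T}$.*

*Proof.* For the first item, apply the map $f\mapsto\max_a\gamma P^af$, which preserves $\mathcal V$, a total of $T+1$ times. The result equals $\gamma^{T+1}f(x^+)$ at $t$ and is at least $\gamma^{T+1}f(x^-)$ at $s$.

For the second, backward induction using lemma 5.9 with $\zeta=0$ gives $f(y_j)\ge f(s_{j,a})$ for all $f\in\mathcal V$. One more application gives $f(t)\ge f(s)$.

For the opposite direction, let $\mu_j$ be the distribution reached from $s$ by a fixed sequence of $j\le T+1$ actions. It does not depend on the sequence. The distribution $\mu_{T+1}$ puts mass $|A|^{-T}$ on $x^-$ and the rest on $x^+$. Since $D\le1$, we have $\mu_{T+1}f\ge f(y_{T+1})-|A|^{-T}$. Applying lemma 5.9 to $(\mu_j,y_j)$ for $j=T,\dots,0$ gives $f(s)\ge f(t)-\gamma^{T+1}|A|^{-T}$. □

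We can now state the threshold.

**Theorem 5.11.** *Fix a rational $\gamma\in(0,1)$ and $|A|\ge2$.*

1. *For every $\alpha>\alpha^*$ there is a bisimulation metric $d\le d_{fix}$ with exponent $\alpha$. It is computable in polynomial time on MDPs of any fixed branching, and in quasi-polynomial time on all MDPs.*
2. *If a distance computable in polynomial time has exponent $\alpha<\alpha^*$ on MDPs of branching at most $|A|$, then $\mathrm P=\mathrm{NP}$. If such a distance is computable in quasi-polynomial time, then so is every problem in $\mathrm{NP}$.*

*Proof.* For the first item, take $d^{(k)}$ with

$$k=\left\lceil\frac{2\log n}{(\alpha-\alpha^*)\log(1/\gamma)}\right\rceil.$$

Then $\alpha_k\le\alpha$ and $|A|^k$ is polynomial in $n$, so theorem 5.6 gives the exponent. Section 4.2 gives the running time, since $(b|A|)^k=n^{O(\log(b|A|))}$ and $b\le n$. For the second item, see the appendix. □

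## 6 Illustration

The following family shows what lookahead gains. It uses a single action; adding copies of that action changes none of the distances.

Assume $\gamma\ge1/2$. States are arranged in layers. The bottom layer consists of 256 absorbing states with rewards $0,1/255,\dots,1$. Every other state has reward zero and moves into the layer just below its own.

The *separation* of a layer is the least $d_{fix}$-distance between two of its states. It is $1/255$ at the bottom. If two states move into a layer of separation $\sigma$, their distance is at least $\gamma\sigma$ times the total variation distance between their next-state distributions. We add layers in two ways.

**Widening.** Let $p\ge16$ be a power of 4, and identify $p^2$ states of the current layer with $\mathbb F_p^2$. The new layer has one state for each polynomial of degree less than $\sqrt p$ over $\mathbb F_p$. That state moves to a uniform point on the graph of the polynomial. Two graphs share fewer than $\sqrt p$ points, so the separation is multiplied by at least $\gamma(1-p^{-1/2})$.

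The new layer has $(p')^2$ states, where $p'=p^{\sqrt p/2}$ is a power of 4 with $\sqrt{p'}\ge2^{\sqrt p}$. Define $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Starting from $p=16$, a run of $j$ widenings produces a layer of at least $\mathrm{tow}(j)$ states and multiplies the separation by at least $\gamma^j/2$.

**Blurring.** Let $q$ be a power of 2 with $H\le q<2H$, let $h\ge2$ be an integer, and put $N=q^{4h^2}$. Identify a layer of $N$ states with the vector space $X=(\mathbb F_q^{2h}\times\mathbb F_q^{2h})^h$. Let $U_i$ be the span of the first $i$ of its $h$ blocks. For each of the $N$ matrices $\Theta\in\mathbb F_q^{2h\times2h}$ and each $1\le i\le h$, put

$$W_{\Theta,i}=U_{i-1}\oplus\{(\xi,\Theta\xi)\text{ in block }i\},\qquad\text{so that }\ U_{i-1}\subset W_{\Theta,i}\subset U_i.$$

We add two layers. The first has a state for every coset of every $W_{\Theta,i}$, which moves to a uniform point of that coset. The second has a state for every $\Theta$, which picks $i$ uniformly and moves to a uniform coset of $W_{\Theta,i}$. The top layer again has $N$ states, so blurring can be repeated.

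The *oscillation* of a function on a set is its maximum minus its minimum there.

**Lemma 6.1.** *Blurring multiplies the separation by at least $\gamma^3$. If every member of a class $\mathcal C$ has oscillation at most $\theta$ on $X$, then every member of $\mathsf B^2\mathcal C$ has oscillation at most $\theta/h$ on the new top layer.*

*Proof.* If $\Theta\ne\Theta'$, then $W_{\Theta,i}\ne W_{\Theta',i'}$ for all $i,i'$. Cosets of distinct subspaces meet in at most a $1/q$ fraction of the larger one. Their uniform distributions are therefore at total variation distance at least $1-1/q\ge\gamma$. So every successor of $\Theta$ is at distance at least $\gamma^2\sigma$ from every successor of $\Theta'$, where $\sigma$ is the separation of $X$. This proves the first claim.

On the middle layer, any $f\in\mathsf B\mathcal C$ has the form $f(x)=\Phi(P_x)$, where $\Phi(\mu)=\gamma\max_l\mu\varphi_l$ and $\varphi_l\in\mathcal C$. The function $\Phi$ is convex and has oscillation at most $\theta$ on distributions over $X$.

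For a subspace $W$, let $\bar\Phi(W)$ be the average of $\Phi$ over the uniform distributions on the cosets of $W$. By Jensen's inequality, $\bar\Phi(W)$ does not increase as $W$ grows. Hence

$$\frac1h\sum_{i=1}^h\bar\Phi(U_i)\le(Pf)(\Theta)\le\frac1h\sum_{i=1}^h\bar\Phi(U_{i-1}).$$

The two ends do not depend on $\Theta$, and they differ by $(\bar\Phi(U_0)-\bar\Phi(U_h))/h\le\theta/h$. Discounting and taking maxima do not increase oscillation. □

The full construction has three stages.

1. Widen until a layer has at least $N$ states, and keep exactly $N$ states of that layer. This takes $j_0\le\log^*N$ steps, where $\log^*N=\min\{j:\mathrm{tow}(j)\ge N\}$.
2. Blur $3J$ times.
3. Widen $J'\ge0$ more times, starting again from $p=16$.

The first two stages use at most $(j_0+1)N+3J(hN^2+N)\le4JN^3$ states. Distinct states in the last layer satisfy

$$d_{fix}\ge\gamma^{j_0+9J+J'}/1020.\tag{4}$$

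On the other hand, $d^{(3)}=G_3(d^{(3)})$ shows that the $d^{(3)}$-diameter of a layer is at most that of the layer three below it. If these three transitions all lie in the second stage, they contain a complete blurring step, and lemma 6.1 gains a factor $1/h$. Descending in threes from the top of the second stage, or from any higher layer, we meet at least $2J-1\ge J$ such triples. So within each of those layers,

$$D\le d^{(3)}\le h^{-J}.\tag{5}$$

**Theorem 6.2.** *Fix $\gamma\ge1/2$. If $(d_{fix}/2)^{\beta(n)}\le\mathrm{poly}(n)\,D$ holds on all one-action MDPs with at most $n$ states, then*

$$\beta(n)\ge\Big(\frac1{18}-o(1)\Big)\frac{\log\log n}{\log(1/\gamma)}.$$

*Proof.* Take $h=\lfloor\sqrt{\log n/(24\log q)}\rfloor$, $J=\lfloor n^{1/3}\rfloor$ and $J'=0$. Then $N^3\le\sqrt n$, so there are at most $n$ states when $n$ is large. By (4) and (5), two states of the last layer have

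$$\log(2/d_{fix})\le(9+o(1))J\log(1/\gamma),\qquad\log(1/D)\ge(\tfrac12-o(1))J\log\log n.$$

Since $\log n=o(J)$, the polynomial factor is negligible. □

Thus the $\log\log n$ term in theorem 5.8 has the right order, and $d_{fix}$ has no constant exponent.

Ferns et al. (2004) closed by asking for the model of a given size that is nearest to a given MDP in their metric; Bacci et al. (2017) studied this problem for Markov chains. Even an exact solution can be far larger than planning requires.

**Theorem 6.3.** *There is an absolute constant $c>0$ such that, for every integer $H\ge2$, some one-action MDP with $\gamma=1-1/H$ has both of the following properties.*

1. *It has a partition into $\mathrm{poly}(H)$ blocks of $d^{(3)}$-diameter at most $2^{-H}$. The aggregate preserves normalized optimal values within $H2^{-H}$ in every context.*
2. *Any MDP that contains a state within $d_{fix}$-distance $c$ of each of its states has at least $\mathrm{tow}(H)$ states. Here distances are taken in the disjoint union.*

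*Proof.* Take $h=2$ and $J=J'=H$, so that $N\le(2H)^{16}$. Make each layer of the third stage one block, and leave all other states as singletons. The first property follows from (5) and theorem 5.1.

Since $j_0=O(H)$ and $\gamma^H\ge1/4$, the right side of (4) is at least an absolute constant $3c$. The last layer has at least $\mathrm{tow}(H)$ states, and no state can be within $c$ of two of them. □

## 7 Conclusion

We have shown that a large bisimulation distance always forces a difference in optimal value in some context, and we have found the best exponent with which an efficient metric can guarantee this. The threshold is $1+\log|A|/\log(1/\gamma)$. The lookahead metrics approach it while retaining the robustness and the aggregation guarantees that motivated $d_{fix}$.

Two limitations remain. For unbounded branching our algorithm is quasi-polynomial, and we do not know whether polynomial time suffices to approach the threshold. Also, the degrees of the polynomials in theorem 5.11 grow with the horizon, so only small values of $k$ are likely to be practical. Section 6 shows that $k=3$ can already make a non-elementary difference. How much it gains on MDPs that arise in applications is an empirical question.

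## Appendix: Proof of Lemma 5.7

Write $d=d_{\mathcal C}$, and let $1_x$ be the point mass at $x$. On signed measures of total mass zero, define

$$\|\sigma\|=\sup_{\varphi\in\mathcal C}\sigma\varphi,\qquad\chi(\sigma)=\sup_{f\in\mathcal V}\sigma f.$$

The first is a seminorm, with $\|1_x-1_y\|=d(x,y)$. The second is finite, nonnegative and sublinear.

Let $X_0,X_1,\dots$ be any stationary Markov chain on $S$, with kernel $R$ and marginal $\pi$. Put $\sigma_y=1_y-R_y$, and define

$$\ell(R)=\big(\mathbb E\,d(X_0,X_1)^2\big)^{1/2},\qquad\vartheta(R)=\big(\mathbb E\|\sigma_{X_0}\|^2\big)^{1/2},\qquad\Delta(R)=\mathbb E\,\chi(\sigma_{X_0}).$$

We bound the step length $\ell$ in terms of $\Delta$, and then obtain a scoring rule by duality.

*Step 1: the drift.* Fix $\delta>0$ and let $v\in K\delta^{-3}\mathcal V$ be as in definition 5.2. Then

$$\|\sigma_y\|\le2\delta+\big[K\delta^{-3}\chi(\sigma_y)-\sigma_yv\big].$$

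The bracket is nonnegative. Its mean under $\pi$ is $K\delta^{-3}\Delta(R)$, because $\sum_y\pi(y)\sigma_y=0$. Thus $\mathbb E(\|\sigma_{X_0}\|-x)_+\le8K\Delta(R)x^{-3}$ for every $x>0$.

Integrating gives $\mathbb E(\|\sigma_{X_0}\|-x)_+^2\le8K\Delta(R)x^{-2}$. Hence $\vartheta(R)\le x+\sqrt{8K\Delta(R)}/x$, and taking the infimum over $x$ yields

$$\vartheta(R)\le4(K\Delta(R))^{1/4}.\tag{6}$$

*Step 2: martingales.* We use the uniform convexity argument of Pisier (1975). For $1<p\le2$, the inequality of Ball, Carlen and Lieb (1994), in its gradient form, states that $\Psi=\|\cdot\|_p^2$ satisfies

$$\Psi(y)\ge\Psi(x)+\langle\nabla\Psi(x),y-x\rangle+(p-1)\|y-x\|_p^2.$$

Take $p=1+1/\log n$, so that $\|\cdot\|_1\le e\|\cdot\|_p$ on $\mathbb R^n$.

Let $M_0,\dots,M_m$ be a martingale in a seminormed space, with filtration $(\mathcal F_j)$. Suppose $M_m=\xi_I$, where $\xi_1,\dots,\xi_n$ are fixed vectors and $I$ is $\mathcal F_m$-measurable. The vectors $Y_j=(\Pr(I=i\mid\mathcal F_j)\,\|\xi_i\|)_{i\le n}$ form a martingale, and $\|M_j-M_{j-1}\|\le\|Y_j-Y_{j-1}\|_1$. Apply the displayed inequality to consecutive $Y_j$ and take expectations, which removes the gradient terms. Summing,

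$$\sum_{j=1}^m\mathbb E\|M_j-M_{j-1}\|^2\le e^2\log n\;\mathbb E\Psi(Y_m)=e^2\log n\;\mathbb E\|M_m\|^2.\tag{7}$$

*Step 3: the step length.* For $i\ge1$ we have

$$1_y-R^i_y=\sum_{l<i}\sum_xR^l_{yx}\sigma_x.$$

Sublinearity, Jensen's inequality and stationarity give

$$\Delta(R^i)\le i\Delta(R),\qquad\big(\mathbb E\|1_{X_0}-R^i_{X_0}\|^2\big)^{1/2}\le i\vartheta(R).\tag{8}$$

Conditionally on $X_0$, the process $M_j=R^{m-j}_{X_j}-1_{X_0}$ is a martingale to which (7) applies, with $I=X_m$. Average (7) over $X_0$ and put $\theta=e\sqrt{(\log n)/m}$. Then some $j$ satisfies $(\mathbb E\|M_j-M_{j-1}\|^2)^{1/2}\le\theta\,\ell(R^m)$.

By (8), this increment differs from $1_{X_j}-1_{X_{j-1}}$ by at most $2m\vartheta(R)$ in root mean square. Therefore

$$\ell(R)\le\theta\,\ell(R^m)+2m\,\vartheta(R).$$

Apply this to $R,R^m,R^{m^2},\dots$ in turn. We have $\ell\le1$ and $\theta m^{1/4}\le e/900^{1/4}<1/2$. So (6) and (8) give

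$$\ell(R)\le\sum_{i\ge0}\theta^i\,8m\,(Km^i\Delta(R))^{1/4}\le16m(K\Delta(R))^{1/4}.$$

Now fix $\delta>0$ and put $K'=LK\delta^{-3}$. Since $x\le\delta/2+x^4(\delta/2)^{-3}$ for all $x\ge0$, every stationary chain satisfies

$$\mathbb E\,d(X_0,X_1)\le\delta/2+K'\Delta(R).\tag{9}$$

*Step 4: duality.* As the functions $f_y$ range over $K'\mathcal V$, the arrays

$$\big(f_x(x)-f_y(x)-d(x,y)+\delta\big)_{(y,x)\in S\times S}$$

form a convex set. Suppose it misses the open positive orthant. A separating hyperplane then gives a distribution of $(X_0,X_1)$ on $S\times S$ such that, for every choice of the $f_y$,

$$\mathbb E\big[f_{X_1}(X_1)-f_{X_0}(X_1)-d(X_0,X_1)\big]\le-\delta.$$

An arbitrary constant may be added to each $f_y$, so the two marginals must be equal. Thus $(X_0,X_1)$ is one step of a stationary chain. The left side equals $\sum_y\pi(y)\sigma_yf_y-\mathbb E\,d(X_0,X_1)$. Its supremum is $K'\Delta(R)-\mathbb E\,d(X_0,X_1)$, which is at least $-\delta/2$ by (9). This is a contradiction.

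Hence some choice of the $f_y$ satisfies the hypothesis of lemma 5.4, which gives cost $K'$ at accuracy $\delta$. □

## Appendix: Proof of Theorem 5.11

It remains to prove the second item. We reduce from SAT, using the random-clause test that Papadimitriou and Tsitsiklis (1987) applied to unobserved MDPs. Take a formula with $\nu$ variables and $C$ clauses. By repeating clauses, assume $C\ge2$ is a power of 2. Put $\ell=C(\log_2C+\nu)$.

Start with the MDP of example 2.2, and add two components whose rewards are all zero.

- From $x^-$, a path that ignores actions leads in exactly $\ell$ steps to $\mathsf{early}$ or $\mathsf{late}$. Only its last step is random, and each outcome has probability $1/2$.
- From $x^+$, the process runs $C$ rounds. A round selects a uniform clause by $\log_2C$ coin flips. It then reads the next $\nu$ actions as a truth assignment, with one designated action meaning true and the others false. The round *fails* if this assignment violates the clause. Step $\ell$ leads to $\mathsf{early}$ if some round failed, and to $\mathsf{late}$ otherwise.

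A state of the second component records the time, the coin flips of the current round, whether the current clause is satisfied so far, and whether an earlier round failed. Finally, attach the construction of lemma 5.10 with $T=\ell^2$. The resulting MDP has size polynomial in $\ell$ and branching at most $|A|$.

*Suppose the formula is satisfiable.* Fix an action $a$. The one-state context that plays $a$ with weight 1 and payment $-1/2$ gives $f_0\in\mathcal V$ with $f_0(\mathsf{one})=1/2$ and $f_0(\mathsf{zero})=-1/2$. Reversing both signs shows that $-f_0\in\mathcal V$. By lemma 3.3,

$$f_1=\gamma P^a\max(\gamma P^af_0,-\gamma P^af_0)\in\mathcal V.$$

This function equals $\gamma^2/2$ at $\mathsf{early}$ and 0 at $\mathsf{late}$.

Let $a_1,\dots,a_\ell$ spell a satisfying assignment in every round. Then $f=\gamma^\ell P^{a_1}\cdots P^{a_\ell}f_1\in\mathcal V$ has $f(x^+)=0$ and $f(x^-)=\gamma^{\ell+2}/4$. By lemma 5.10,

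$$D(s,t)\ge\gamma^{T+\ell+3}/4.$$

*Suppose the formula is unsatisfiable.* Lemma 5.9 gives $\frac12f(i_0)+\frac12f(i_1)\ge f(o)$ for all $f\in\mathcal V$. A second application gives $f(\mathsf{early})\ge f(\mathsf{late})$.

Under any fixed sequence of $\ell$ actions, the rounds are independent and each fails with probability at least $1/C$. So $x^+$ reaches $\mathsf{early}$ with probability at least $1-(1-1/C)^C\ge1/2$. The resulting distribution $\mu$ satisfies

$$\mu f\ge\tfrac12f(\mathsf{early})+\tfrac12f(\mathsf{late})\qquad\text{for all }f\in\mathcal V.$$

For $0\le j<\ell$, let $x^-_j$ be the state $j$ steps along the path from $x^-$. Backward induction with lemma 5.9 shows that $\mu f\ge f(x^-_j)$ whenever $\mu$ is reached from $x^+$ by a fixed sequence of $j$ actions. At $j=0$ this says $f(x^+)\ge f(x^-)$ for all $f\in\mathcal V$. By lemma 5.10,

$$D(s,t)\le\gamma^{\alpha^*T}.$$

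Now let $\rho$ have exponent $\alpha<\alpha^*$, with polynomial $p$. In the satisfiable case, $\rho(s,t)\ge\gamma^{T+\ell+3}/4$. In the unsatisfiable case, $\rho(s,t)\le p(n)^{1/\alpha}\gamma^{T\alpha^*/\alpha}$. Since $T=\ell^2$ and $\alpha^*/\alpha>1$, the second bound is less than half of the first for all sufficiently large $\ell$.

Evaluating $\rho(s,t)$ within $\delta=\gamma^{T+\ell+3}/20$ therefore decides satisfiability, and $\log(1/\delta)=O(\ell^2)$. □

## References

Abel, D., Hershkowitz, D. E., & Littman, M. L. (2016). Near optimal behavior via approximate state abstraction. *ICML*.

Bacci, G., Bacci, G., Larsen, K. G., & Mardare, R. (2015). Converging from branching to linear metrics on Markov chains. *ICTAC*.

Bacci, G., Bacci, G., Larsen, K. G., & Mardare, R. (2017). On the metric-based approximate minimization of Markov chains. *ICALP*.

Backhoff-Veraguas, J., Bartl, D., Beiglböck, M., & Eder, M. (2020). All adapted topologies are equal. *Probability Theory and Related Fields*, 178.

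Ball, K., Carlen, E. A., & Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24.

Calo, S., Jonsson, A., Neu, G., Schwartz, L., & Segovia-Aguas, J. (2024). Bisimulation metrics are optimal transport distances, and can be computed efficiently. *NeurIPS*.

Castro, P. S. (2020). Scalable methods for computing state similarity in deterministic Markov decision processes. *AAAI*.

Deng, Y., van Glabbeek, R., Hennessy, M., & Morgan, C. (2008). Characterising testing preorders for finite probabilistic processes. *Logical Methods in Computer Science*, 4.

Desharnais, J., Gupta, V., Jagadeesan, R., & Panangaden, P. (1999). Metrics for labeled Markov systems. *CONCUR*.

Ferns, N., Panangaden, P., & Precup, D. (2004). Metrics for finite Markov decision processes. *UAI*. arXiv:1207.4114.

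Givan, R., Dean, T., & Greig, M. (2003). Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147.

Grimm, C., Barreto, A., Singh, S., & Silver, D. (2020). The value equivalence principle for model-based reinforcement learning. *NeurIPS*.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35.

Lynch, N., Segala, R., & Vaandrager, F. (2007). Observing branching structure through probabilistic contexts. *SIAM Journal on Computing*, 37.

Pammer, G. (2022). A note on the adapted weak topology in discrete time. arXiv:2205.00989.

Papadimitriou, C. H., & Tsitsiklis, J. N. (1987). The complexity of Markov decision processes. *Mathematics of Operations Research*, 12.

Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66.

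van Breugel, F., & Worrell, J. (2001). Towards quantitative verification of probabilistic transition systems. *ICALP*.
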